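# A short proof of the similarity of truncated SVD and Tikhonov solutions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hansen bounded the difference between the truncated SVD solution and a suitable Tikhonov solution of a full-rank least squares problem, and also the difference between their residuals. His theorem assumes that the SVD coefficients of the right-hand side are $\sigma_i^\alpha$, where the $\sigma_i$ are the singular values and $\alpha\ge0$. We derive both bounds, with the same constants and for all $\alpha\ge0$, from one elementary inequality. The proof needs no optimization, no separate treatment of ranges of $\alpha$, and no auxiliary theorem beyond the SVD. The same device proves the companion convergence estimates, of which the Tikhonov estimate in Hansen's 1989 report must be corrected for $\alpha<1$ and $\alpha>3$.

AMS subject classification: 65F20, 65F22.

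Keywords: Ill-posed problems, truncated SVD, Tikhonov regularization, discrete Picard condition.

## 1. Introduction

We consider the problem

$$\min\|Ax-b\|_2,\qquad A\in\mathbb R^{m\times n},\qquad \operatorname{rank}A=n. \tag{1}$$

When $A$ is ill-conditioned, the contributions from its small singular values must be suppressed. The truncated singular value decomposition (TSVD) deletes them, while Tikhonov regularization damps them. In [6], Hansen found that the two methods give similar results when the singular values have a gap. In [7, Theorem 3.2] he showed that no gap is needed if the coefficients of $b$ decay like a sufficiently high power of the singular values. This similarity theorem is the central result of [7], and it is our subject here.

The proof in [7] distinguishes three ranges of the power $\alpha$. Two of them are taken from [6, Theorem 6.1]. The third requires a maximization over the singular values, followed by a minimization over the Tikhonov parameter $\lambda$, each in two regimes. We replace all of this by one observation. If $\lambda$ separates the retained singular values from the deleted ones, then the two filters differ at $\sigma_i$ by at most $(\lambda/\sigma_i)^p$ for *every* $p\in[-2,2]$. We can therefore choose the $p$ that cancels $\sigma_i$.

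Several ingredients are not ours. The coordinate formulas, and the passage from solutions to residuals by a shift of $\alpha$, come from [7]. Our inequality is a two-sided variant of the classical *qualification* estimate for Tikhonov regularization, in which $0\le p\le2$; see [4] and [2, Chapter 6]. Dhillon, Foster, Kakade & Ungar [3] compared the statistical risks of the two methods coordinate by coordinate at a common threshold. Frostig, Musco, Musco & Sidford [5] used the Tikhonov filter as an approximate spectral projection.

The only earlier proof of the full theorem that we know is Hansen's. Our comparisons and corrections refer to the report [7]; we have not had access to the text of its journal version or of the later accounts [8,9].

Section 2 fixes the notation, and Section 3 contains the complete proof of the similarity theorem. The remaining sections are supplementary: Section 4 treats convergence, and Section 5 gives two examples which show why one convergence bound in [7] has to be changed.

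## 2. The two regularized solutions

Write $A=U\Sigma V^T$, where $U\in\mathbb R^{m\times n}$ and $V\in\mathbb R^{n\times n}$ have orthonormal columns $u_i$ and $v_i$, and $\Sigma$ is diagonal with entries $\sigma_1\ge\cdots\ge\sigma_n>0$. Put $\beta_i=u_i^Tb$, and let $1\le k<n$ and $\lambda>0$. The *least squares solution*, the *TSVD solution* and the *Tikhonov solution* are

$$x_o=\sum_{i=1}^n\frac{\beta_i}{\sigma_i}v_i,\qquad
x_k=\sum_{i=1}^k\frac{\beta_i}{\sigma_i}v_i,\qquad
x_\lambda=\sum_{i=1}^n\frac1{1+t_i^2}\,\frac{\beta_i}{\sigma_i}v_i,\qquad t_i\equiv\frac{\lambda}{\sigma_i}. \tag{2}$$

The vector $x_\lambda$ solves $(A^TA+\lambda^2I)x=A^Tb$, and hence minimizes $\|Ax-b\|_2^2+\lambda^2\|x\|_2^2$.

As in [7], we model the right-hand side by

$$\beta_i=\sigma_i^\alpha,\qquad i=1,\dots,n,\qquad\alpha\ge0. \tag{3}$$

The case $\alpha>1$ represents the *discrete Picard condition*, under which the coefficients decay faster than the singular values.

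## 3. The similarity of the methods

The relative differences between the solutions and between the residuals are measured by

$$D(\lambda)\equiv\|V^T(x_k-x_\lambda)\|_\infty\,\frac{\|A\|_2}{\|U^Tb\|_\infty},\qquad
R(\lambda)\equiv\frac{\|U^TA(x_k-x_\lambda)\|_\infty}{\|U^Tb\|_\infty}.$$

Hansen's functions $\delta_k(\alpha)$ and $\rho_k(\alpha)$ are the minima of $D$ and $R$, respectively, over $\sigma_{k+1}\le\lambda\le\sigma_k$. Eq. (5) below is exactly [7, Theorem 3.2].

**Theorem 3.1.** *Let $A$ have full column rank, let $b$ satisfy (3), and let $1\le k<n$. For every $\lambda\in[\sigma_{k+1},\sigma_k]$,*

$$D(\lambda)\le(\lambda/\sigma_1)^{\min\{\alpha-1,\,2\}},\qquad
R(\lambda)\le(\lambda/\sigma_1)^{\min\{\alpha,\,2\}}. \tag{4}$$

*In particular,*

$$\delta_k(\alpha)\le(\sigma_{k+1}/\sigma_1)^{\min\{\alpha-1,\,2\}},\qquad
\rho_k(\alpha)\le(\sigma_{k+1}/\sigma_1)^{\min\{\alpha,\,2\}}. \tag{5}$$

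**Proof.** By (2) and (3), $|v_i^T(x_k-x_\lambda)|=d_i\,\sigma_i^{\alpha-1}$, where $d_i=t_i^2/(1+t_i^2)$ for $i\le k$ and $d_i=1/(1+t_i^2)$ for $i>k$. Since $t_i\le1$ for $i\le k$ and $t_i\ge1$ for $i>k$,

$$d_i\le\min\{t_i^2,\,t_i^{-2}\}\le t_i^{\,p}\qquad\text{for all }p\in[-2,2]. \tag{6}$$

Given $s\ge-1$, take $p=\min\{s,2\}$. As $\sigma_i\le\sigma_1$ and $p\le s$, we get

$$d_i\left(\frac{\sigma_i}{\sigma_1}\right)^{s}\le\left(\frac{\lambda}{\sigma_i}\right)^{p}\left(\frac{\sigma_i}{\sigma_1}\right)^{p}=\left(\frac{\lambda}{\sigma_1}\right)^{p}. \tag{7}$$

We have $\|A\|_2=\sigma_1$, $\|U^Tb\|_\infty=\sigma_1^\alpha$ and $U^TA=\Sigma V^T$. Hence the maximum over $i$ of the left side of (7) is $D(\lambda)$ when $s=\alpha-1$, and $R(\lambda)$ when $s=\alpha$. This proves (4), and $\lambda=\sigma_{k+1}$ gives (5). □

Thus one explicit parameter, $\lambda=\sigma_{k+1}$, serves for both bounds and for every $\alpha\ge0$. The break points $\alpha=3$ and $\alpha=2$ are the values at which $s$ reaches the largest exponent allowed in (6).

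It matters that we compare the two filters directly. The textbook route would bound $x_o-x_k$ and $x_o-x_\lambda$ separately, and this cannot give (5) for $\alpha<1$. In that range $\|V^T(x_o-x_k)\|_\infty=\sigma_n^{\alpha-1}$, which can be arbitrarily large compared with $\sigma_{k+1}^{\alpha-1}$. The negative exponents in (6) capture the cancellation between the two errors with no extra work.

**Remark.** Inequality (7) does not involve $b$. For an arbitrary right-hand side and any $\alpha\ge0$, write $\beta_i=\sigma_i^\alpha w_i$. Multiplying (7), with $s=\alpha-1$, by $\sigma_1^{\alpha-1}|w_i|$ and taking Euclidean norms, we obtain

$$\|x_k-x_\lambda\|_2\le\sigma_1^{\alpha-1}(\lambda/\sigma_1)^{\min\{\alpha-1,\,2\}}\|w\|_2,\qquad\sigma_{k+1}\le\lambda\le\sigma_k .$$

The proof also applies to the filters $1/(1+t_i^q)$, $q\ge2$, of Carøe, Karamehmedović & Maréchal [1], with $q$ in place of $2$ in (4)–(6) and in the choice of $p$.

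Although we have not optimized over $\lambda$, little is lost when the singular values decay gradually:

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, each right-hand side in (5) is at most $1+(\sigma_k/\sigma_{k+1})^2$ times the corresponding left-hand side.*

**Proof.** Put $\varepsilon=\sigma_{k+1}/\sigma_1$ and $C=1+(\sigma_k/\sigma_{k+1})^2\ge2$, and let $\lambda\in[\sigma_{k+1},\sigma_k]$. For $i=k+1$, the left side of (7) equals $\varepsilon^s/(1+t_{k+1}^2)\ge\varepsilon^s/C$. For $i=1$, it equals $\lambda^2/(\sigma_1^2+\lambda^2)\ge\varepsilon^2/2\ge\varepsilon^2/C$. Its maximum over $i$ is therefore at least $\varepsilon^{\min\{s,2\}}/C$ for every such $\lambda$. Now take $s=\alpha-1$ and $s=\alpha$. □

## 4. The approximation of the exact solution

The companion result [7, Theorem 3.1] concerns the distances from $x_k$ and $x_\lambda$ to $x_o$. Here the classical one-sided counterpart of (6) is enough.

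**Theorem 4.1.** *Let $A$ have full column rank, let $b$ satisfy (3), and let $1\le k<n$ and $\lambda>0$. The two relative errors in (8) are at most $1$ for every $\alpha\ge0$. For $\alpha\ge1$ they also satisfy*

$$\frac{\|x_o-x_k\|_2}{\|x_o\|_2}\le\sqrt n\left(\frac{\sigma_{k+1}}{\sigma_1}\right)^{\alpha-1},\qquad
\frac{\|x_o-x_\lambda\|_2}{\|x_o\|_2}\le\sqrt n\left(\frac{\lambda}{\sigma_1}\right)^{\min\{\alpha-1,\,2\}}. \tag{8}$$

**Proof.** In the basis $\{v_i\}$, the coordinates of $x_o$ are $\sigma_i^{\alpha-1}$, and those of either error are $g_i\sigma_i^{\alpha-1}$ with $0\le g_i\le1$. This gives the first assertion.

Now let $\alpha\ge1$. Since $\|x_o\|_2\ge\sigma_1^{\alpha-1}$, the relative error is at most $\sqrt n\,\max_i g_i(\sigma_i/\sigma_1)^{\alpha-1}$. For TSVD, $g_i$ is $0$ for $i\le k$ and $1$ for $i>k$, so the maximum is attained at $i=k+1$. For Tikhonov regularization, take $p=\min\{\alpha-1,2\}\in[0,2]$. Then

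$$g_i=\frac{t_i^2}{1+t_i^2}\le\min\{1,\,t_i^2\}\le t_i^{\,p},$$

so (7) holds with $g_i$ in place of $d_i$ and $s=\alpha-1$. □

Theorem 4.1 contains the TSVD bound [7, Eq. (10a)] for all $\alpha\ge0$, and the Tikhonov bound [7, Eq. (10b)] for $1\le\alpha\le3$. Outside this range the printed Tikhonov bound is false, as the next section shows. We claim no novelty for (8). Saturation at the exponent $2$ is classical [4], and to our recollection Hansen's later accounts [8,9] state the bound in saturated form.

## 5. Numerical examples

For $0<\lambda<1$, let $A=\operatorname{diag}(1,\lambda^2)$ and $b=(1,\lambda^{2\alpha})^T$. Then (3) holds, $\lambda$ lies between the two singular values, and

$$x_o=(1,\ \lambda^{2\alpha-2})^T,\qquad x_o-x_\lambda=\frac{1}{1+\lambda^2}\,(\lambda^2,\ \lambda^{2\alpha-2})^T .$$

For the first example, let $0\le\alpha<1$. The bound on the relative error in [7, Eq. (10b)] is $\sqrt n\,(\lambda/\sigma_n)^{\alpha-1}=\sqrt2\,\lambda^{1-\alpha}$. It tends to $0$ as $\lambda\to0$, whereas the relative error tends to $1$. With $\alpha=0$ and $\lambda=0.1$, the error is about $0.99$ and the printed bound about $0.14$.

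For the second example, let $\alpha>3$. The printed bound is now $\sqrt n\,(\lambda/\sigma_1)^{\alpha-1}=\sqrt2\,\lambda^{\alpha-1}=o(\lambda^2)$, whereas the relative error is asymptotic to $\lambda^2$. With $\alpha=4$ and $\lambda=0.1$, the error is about $0.0099$, the printed bound about $0.0014$, and the bound (8) about $0.014$.

These examples concern only the convergence estimate. The similarity theorem holds exactly as Hansen stated it.
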